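# A reflexivity criterion for the existence of convergent resolvent splitting methods for sums of two monotone bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid viscosity methods for variational inequalities over the solutions of an equilibrium problem for $\Theta+h$ use the resolvent of the sum. We determine when the separate resolvents of $\Theta$ and $h$ are enough. Let $C_1,C_2$ be closed convex subsets of a real Hilbert space $H$ with more than one common point. Consider all pairs of monotone bifunctions on these sets that satisfy the usual convexity and semicontinuity conditions and whose equilibrium problem is solvable. We prove that some method using only the separate resolvents converges weakly to a solution for every such pair if and only if the cone generated by $C_1-C_2$ is a reflexive Banach space continuously embedded in $H$. The classical qualification condition requires this cone to be a closed subspace of $H$. In the reflexive case we construct a strongly convergent hybrid method, although Lagrange multipliers need not exist. In every other case each method fails on a solvable convex minimization problem with no duality gap. For example, on the unit ball of $L^p(0,1)$, viewed in $L^2(0,1)$, such a method exists for $2\le p<\infty$ and does not exist for $p=\infty$.

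**MSC:** 47H05; 47J25; 49J40; 46B10

**Keywords:** equilibrium problems; splitting methods; qualification conditions; reflexivity; hybrid viscosity method

## 1 Introduction and formulations

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and closed unit ball $B$. The sets $C_1,C_2\subset H$ are closed and convex, and $C=C_1\cap C_2\neq\emptyset$. After a translation, $0\in C$. Given $\Theta:C_1\times C_1\to\mathbb R$ and $h:C_2\times C_2\to\mathbb R$, we study the equilibrium problem

$$\text{find } x\in C \text{ such that } \Theta(x,y)+h(x,y)\ge0,\quad\forall y\in C. \tag{1.1}$$

We write $EP(\Theta,h)$ for its solution set.

**Definition 1.1** A real bifunction $\Theta$ on a nonempty closed convex set $K$ is *admissible* if

- (A1) $\Theta(x,x)=0$ and $\Theta(x,y)+\Theta(y,x)\le0$ for all $x,y\in K$;
- (A2) each $\Theta(x,\cdot)$ is convex;

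and at least one of the following holds:

- (A3) each $\Theta(x,\cdot)$ is lower semicontinuous, and $\Theta$ is upper hemicontinuous, that is, $\limsup_{t\downarrow0}\Theta(x+t(z-x),y)\le\Theta(x,y)$ for all $x,y,z\in K$;
- (A3′) each $\Theta(\cdot,y)$ is weakly upper semicontinuous.

For $r>0$ and $u\in H$, the *resolvent* $T^\Theta_ru$ is the unique $z\in K$ (see Lemma 2.1) such that

$$\Theta(z,y)+\tfrac1r\langle y-z,z-u\rangle\ge0,\quad\forall y\in K. \tag{1.2}$$

Equilibrium problems for sums go back to Blum and Oettli [2]. For $C_1=C_2$, Marino, Muglia and Yao [4] and Latif, Ceng and Ansari [1] used (1.1) as a constraint in variational inequalities, with (A3) for $\Theta$, (A3′) for $h$ and a coercivity hypothesis. The basic problem of this kind is the following.

**Problem 1.1** Let $F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, let $T:H\to H$ be nonexpansive, and let $\Theta,h$ be admissible. Suppose that $\Omega=\operatorname{Fix}(T)\cap EP(\Theta,h)\ne\emptyset$. Find $x^*\in\Omega$ such that

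$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in\Omega.$$

The schemes in [1, 4] evaluate the resolvent of $\Theta+h$ at every step. They therefore gain nothing from the decomposition into two terms. It is natural to ask whether $T_r^\Theta$ and $T_r^h$ would suffice.

Moudafi [5] proposed splitting schemes for (1.1) and studied their ergodic convergence. Briceño-Arias [6] proved weak convergence of the Douglas–Rachford method [7, 8] when $C_1=C_2=C$, both bifunctions satisfy (A1)–(A3), and $\operatorname{span}(C-C)$ is closed. He pointed out that this qualification can fail in infinite dimensions. It is a case of the Attouch–Brezis condition [9], which requires the cone

$$E=\bigcup_{t>0}t(C_1-C_2)$$

to be a closed linear subspace of $H$. Its purpose is to provide a Lagrange multiplier, that is, a zero of the pointwise sum of the two associated monotone operators. The methods of [10] for the resolvent of a sum also require a multiplier. Without one, Ryu, Liu and Yin [11] showed that Douglas–Rachford iterates for convex problems with no duality gap are asymptotically feasible and approximately optimal. That does not give convergence of the iterates.

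To ask the question for all methods at once, we use the following definition.

**Definition 1.2** A *splitting method* for $(C_1,C_2)$ operates in steps. At step $n$ it chooses $u\in H$, $r>0$ and one of the two bifunctions, receives $T_r^\Theta u$ or $T_r^hu$, and outputs a point $x_n\in H$. Its choices and outputs are arbitrary functions of the answers received so far. These functions may depend on $C_1,C_2$, and on $F,T$ in Problem 1.1. A *randomized* method is a family of such methods indexed by a random seed, where the law of the seed is independent of $(\Theta,h)$ and each $\langle x_n,y\rangle$ is measurable.

This allows unlimited memory, adaptive parameters and ergodic averaging. It also allows inner loops, during which the last output is repeated.

We show that the decisive condition is the following.

> **(R)** $E$ is a linear subspace, and it has a norm $\|\cdot\|_E$ under which it is a reflexive Banach space continuously embedded in $H$.

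Closed subspaces satisfy (R), and so do the dense subspaces $H^1(0,1)$ and $L^4(0,1)$ of $L^2(0,1)$. Under (R) we propose two algorithms. The first approximates the resolvent of the sum.

**Algorithm 1.1** Let $u\in H$, $\delta\in(0,1]$ and $z_0=0$. For $n=1,2,\dots$ do the following.

(i) Starting from $z'=z_{n-1}$, compute

$$w=T^h_{1/n}z',\qquad z=T^\Theta_{1/(n+1)}\Big(\frac{u+nw}{n+1}\Big). \tag{1.3}$$

If $\|z-z'\|>\delta^2/n^2$, replace $z'$ by $z$ and repeat (1.3). Otherwise put $z_n=z$ and $w_n=w$.

(ii) If there are $\theta_1,\dots,\theta_n\ge0$ with sum $1$ such that

$$\Big\|\sum_{k=1}^n\theta_k(z_k-w_k)\Big\|_E\le\delta^2, \tag{1.4}$$

choose such weights, stop, and return $\mathcal R(u,\delta)=\sum_k\theta_kz_k$.

**Algorithm 1.2** Let $0<\mu<2\eta/\kappa^2$, $\lambda_n=1/(n+1)$ and $\delta_n=1/n^2$. From any $x_1\in H$, compute

$$x_{n+1}=(I-\lambda_n\mu F)\Big(\frac{Tx_n+\mathcal R(x_n,\delta_n)}2\Big). \tag{1.5}$$

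We prove that under (R), Algorithm 1.2 converges strongly to the solution of Problem 1.1 (Theorem 3.1). If (R) fails and $C$ has more than one point, then no splitting method converges, even weakly, to a solution of every solvable problem (1.1) with admissible data (Theorem 3.2). For the set $\{0\le x\le1\}\subset L^2(0,1)$, deterministic methods still fail when they may also evaluate the bifunctions (Theorem 4.2).

Several ingredients are classical. The penalization in (1.3) is that of Brezis, Crandall and Pazy [12]. Its convergence without qualification, for convex functions, is part of the theory of the variational sum [13]. Our bound on approximate multipliers uses the Baire category argument behind [9], carried out in $E$. The outer iteration is Yamada's hybrid steepest descent method [14]. Lower bounds that exploit the finite information behind each output are familiar from the theory of towers of algorithms [16]. To our knowledge, the stopping rule (1.4) and the sufficiency and necessity of (R) are new.

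## 2 Some basic results

We use standard convex analysis as in [17]. For an admissible $\Theta$ on $K$ and $z,y\in K$, put

$$A_\Theta z=\{z^*\in H:\ \Theta(z,v)\ge\langle z^*,v-z\rangle\ \ \forall v\in K\},$$

$$\psi_\Theta(y)=\sup\Big\{\frac{\langle z^*,y-z\rangle}{1+\|z\|}:\ z\in K,\ z^*\in A_\Theta z\Big\}.$$

By (A1), $A_\Theta$ is monotone. Inequality (1.2) says that $(u-z)/r\in A_\Theta z$.

**Lemma 2.1** *Let $\Theta$ be admissible on $K$.*

(i) *$\Theta$ is upper hemicontinuous. If $z_n\in K$ and $z_n\rightharpoonup x$, then $\limsup_n\Theta(z_n,y)\le-\Theta(y,x)$ for all $y\in K$.*

(ii) *$T_r^\Theta:H\to K$ is well defined and nonexpansive.*

(iii) *$\psi_\Theta$ is finite, convex and lower semicontinuous on $K$.*

*Proof* (i) Upper hemicontinuity is part of (A3) and follows from (A3′). Under (A3), use $\Theta(z_n,y)\le-\Theta(y,z_n)$ and the weak lower semicontinuity of $\Theta(y,\cdot)$. Under (A3′), the upper limit is at most $\Theta(x,y)\le-\Theta(y,x)$.

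We next prove an estimate used for both (ii) and (iii). Fix $y\in K$. By (i) and weak compactness,
$$L=\sup\{\Theta(b,y):b\in K,\ \|b-y\|\le1\}$$
is finite. Suppose that $z\in K$ and $\Theta(z,v)\ge\langle z^*,v-z\rangle$ for all $v$ in the segment $[y,z]$. We claim that

$$\langle z^*,y-z\rangle\le L\max\{1,\|z-y\|\}. \tag{2.1}$$

This is clear if $\|z-y\|\le1$. Otherwise let $t=1/\|z-y\|$ and $b=y+t(z-y)$. Convexity gives $0\le(1-t)\Theta(b,y)+t\Theta(b,z)$. Hence

$$(1-t)\langle z^*,y-z\rangle\le\Theta(z,b)\le-\Theta(b,z)\le\frac{1-t}{t}L,$$

which proves (2.1).

(ii) Uniqueness and nonexpansiveness follow from monotonicity. Existence under (A3) is [3, Lemma 2.12]. Under (A3′), the left side of (1.2) is weakly upper semicontinuous in $z$, convex in $y$ and zero on the diagonal. Ky Fan's inequality [18] therefore gives a solution $z$ of (1.2) with $K$ replaced by the weakly compact set $K\cap RB$, for every large $R$. Estimate (2.1), with a fixed $y$ and $z^*=(u-z)/r$, bounds $\|z\|$ independently of $R$. Thus $\|z\|<R$ for large $R$, and convexity extends (1.2) to all of $K$.

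(iii) The function $\psi_\Theta$ is a supremum of a nonempty family of continuous affine functions, and it is finite by (2.1). ∎

**Lemma 2.2** *Suppose that $E$ is a linear subspace. Put $D=(C_1\cap B)-(C_2\cap B)$ and $U=D-D$, and let $|\cdot|$ be the gauge of $U$. Then $(E,|\cdot|)$ is a Banach space with closed unit ball $U$, continuously embedded in $H$, and*

$$|v|\le1+\|v\|,\quad\forall v\in C_1\cup C_2. \tag{2.2}$$

*Every complete norm on $E$ with continuous embedding in $H$ is equivalent to $|\cdot|$. In particular,* (R) *holds if and only if $(E,|\cdot|)$ is reflexive.*

*Proof* The set $U\subset E\cap4B$ is symmetric, convex and weakly compact in $H$. Since $0\in C$, it contains $D$, $C_1\cap B$ and $C_2\cap B$, and $E=\bigcup_{t>0}tD$. So $|\cdot|$ is a norm with closed unit ball $U$, we have $\|\cdot\|\le4|\cdot|$, and (2.2) holds.

A $|\cdot|$-Cauchy sequence $\{v_n\}$ has a limit $v$ in $H$. As $U$ is closed in $H$, the relations $v_n-v_m\in\varepsilon U$ give $v_n-v\in\varepsilon U$. This proves completeness. The equivalence of norms follows from the closed graph theorem. ∎

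**Lemma 2.3** ([15, Lemma 3.1 and Theorem 3.1]) *Let $F$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, let $0<\mu<2\eta/\kappa^2$, and put $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. Then $I-\lambda\mu F$ is $(1-\lambda\tau)$-Lipschitzian for $\lambda\in(0,1)$.*

*If $F$ is defined on $H$, $W:H\to H$ is nonexpansive with a fixed point, and $\lambda_n=1/(n+1)$, then $y_{n+1}=(I-\lambda_n\mu F)Wy_n$ converges strongly to the unique solution of the variational inequality for $F$ over $\operatorname{Fix}(W)$.*

**Lemma 2.4** *Let $s_n\ge0$, $c\in(0,1]$, $\lambda_n\in(0,1)$, $\sum\lambda_n=\infty$ and $0\le\delta_n=o(\lambda_n)$. If, for a constant $M\ge0$ and all large $n$,*
$$s_{n+1}\le(1-c\lambda_n)s_n+M\delta_n(1+s_n),$$
*then $s_n\to0$.*

*Proof* Given $\varepsilon>0$, for all large $n$ we have $s_{n+1}-\varepsilon\le(1-c\lambda_n/2)(s_n-\varepsilon)$. Hence $\limsup s_n\le\varepsilon$. ∎

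## 3 Main results

We begin with the sufficiency of (R). Let $Ju$ denote the resolvent of $\Theta+h$ on $C$ with $r=1$.

**Theorem 3.1** *Let $\Theta$ and $h$ be admissible on $C_1$ and $C_2$.*

(a) *$J:H\to C$ is well defined and nonexpansive, and $\operatorname{Fix}(J)=EP(\Theta,h)$. If Algorithm 1.1 is run without the test* (ii), *then $z_n\to Ju$.*

(b) *If* (R) *holds, Algorithm 1.1 stops after finitely many resolvent evaluations. Moreover, there is a constant $M$, depending on the pair $(\Theta,h)$ but not on $u$ or $\delta$, such that*

$$\|\mathcal R(u,\delta)-Ju\|\le M\delta(1+\|u\|). \tag{3.1}$$

(c) *If* (R) *holds, Algorithm 1.2 converges strongly to the unique solution of Problem 1.1.*

*Proof* The map $z'\mapsto z$ in (1.3) is a contraction with constant $n/(n+1)$, so each loop (i) is finite. We ignore the test (ii) for now and consider the infinite sequences $\{z_n\}$ and $\{w_n\}$.

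Put $d_n=z_n-w_n$ and $e_n=n(z'-z_n)$, where $z'$ is the last input in the $n$th loop. Then $\|e_n\|\le\delta^2/n$, and (1.3) gives

$$q_n:=u-z_n-nd_n\in A_\Theta z_n,\qquad p_n:=nd_n+e_n\in A_hw_n.$$

For $c_1\in C_1$ and $c_2\in C_2$ we obtain the identity

$$\begin{aligned}\langle q_n,c_1-z_n\rangle+\langle p_n,c_2-w_n\rangle={}&\langle u-z_n,c_1-z_n\rangle+n\|d_n\|^2\\&+\langle nd_n,c_2-c_1\rangle+\langle e_n,c_2-w_n\rangle.\end{aligned} \tag{3.2}$$

Below, $M_1,M_2,\dots$ are independent of $n$, $u$ and $\delta$.

**Step 1.** *We have $\max\{\|z_n\|,\|w_n\|,\sqrt n\|d_n\|\}\le M_1(1+\|u\|)$.*

Let $m=\max\{0,\psi_\Theta(0),\psi_h(0)\}$ and $X=(\|z_n\|^2+n\|d_n\|^2)^{1/2}$. Then $\|z_n\|\le X$ and $\|w_n\|\le2X$. For $c_1=c_2=0$, the left side of (3.2) is at most $m(2+3X)$. Therefore
$$X^2\le(\|u\|+2+3m)X+2m,$$
and the bound follows.

**Step 2.** *Assertion* (a) *holds.*

Write $G=\Theta+h$ on $C\times C$, and let $z_{n_j}\rightharpoonup x$. Since $d_n\to0$, also $w_{n_j}\rightharpoonup x$, so $x\in C$. For $c_1=c_2=y\in C$, the left side of (3.2) is at most $\Theta(z_n,y)+h(w_n,y)$. Lemma 2.1(i) gives

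$$\limsup_j\langle u-z_{n_j},y-z_{n_j}\rangle\le-G(y,x).$$

Taking $y=x$ shows that $z_{n_j}\to x$ in norm. Consequently $G(y,x)\le\langle x-u,y-x\rangle$ for every $y\in C$. Apply this at $y_t=x+t(y-x)$, where $0<t<1$:

$$0\le(1-t)G(y_t,x)+tG(y_t,y)\le t\big[(1-t)\langle x-u,y-x\rangle+G(y_t,y)\big].$$

Divide by $t$ and let $t\downarrow0$. This yields $G(x,y)+\langle x-u,y-x\rangle\ge0$ for all $y\in C$. By monotonicity, a point with this property is unique and depends nonexpansively on $u$. Thus $J$ is well defined and the whole sequence $z_n$ converges to $Ju$. The description of $\operatorname{Fix}(J)$ is immediate.

From now on, assume (R).

**Step 3.** *We have $|\langle nd_n,v\rangle|\le M_2(1+\|u\|)^2\|v\|_E$ for all $v\in E$.*

For integers $k>m$ put

$$K_k=\{c_1-c_2:\ c_i\in C_i\cap kB,\ \psi_\Theta(c_1)\le k,\ \psi_h(c_2)\le k\}.$$

By Lemma 2.1(iii), these sets are convex and weakly compact in $H$, hence closed in $E$. They contain $0$ and increase to $C_1-C_2$. Since $E$ is linear,
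$$E=\bigcup_kk\,\big(K_k\cap(-K_k)\big).$$
By Baire's theorem, one of the symmetric convex sets $K_k\cap(-K_k)$ contains a ball $\{\|v\|_E\le\rho\}$ with $\rho>0$. Fix these $k$ and $\rho$, which do not depend on $n,u,\delta$.

If $\|v\|_E\le\rho$, write $v=c_2-c_1$ with $c_1,c_2$ as in the definition of $K_k$. The left side of (3.2) is at most $k(2+\|z_n\|+\|w_n\|)$. Dropping $n\|d_n\|^2$ and using Step 1, we bound $\langle nd_n,v\rangle$ by a constant multiple of $(1+\|u\|)^2$. The same bound holds for $-v$, which proves the claim.

**Step 4.** *Any weights satisfying* (1.4) *give the estimate* (3.1).

Monotonicity of $A_\Theta$ and $A_h$ gives, for all $k,n\ge1$,

$$\begin{aligned}0&\le\langle q_k-q_n,z_k-z_n\rangle+\langle p_k-p_n,w_k-w_n\rangle\\&=-\|z_k-z_n\|^2-\langle kd_k-nd_n,d_k-d_n\rangle+\langle e_k-e_n,w_k-w_n\rangle.\end{aligned}$$

Hence

$$\|z_k-z_n\|^2\le\langle nd_n,d_k\rangle+k\langle d_k,d_n\rangle+\langle e_k-e_n,w_k-w_n\rangle.$$

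Fix finitely many weights $\theta_k$ satisfying (1.4). Multiply by $\theta_k$ and sum over $k$. By Step 3, the first terms on the right contribute at most $M_2(1+\|u\|)^2\delta^2$, for every $n$.

Now let $n\to\infty$ with the weights fixed. Since $d_n,e_n\to0$ and $z_n,w_n\to Ju$,

$$\sum_k\theta_k\|z_k-Ju\|^2\le M_2(1+\|u\|)^2\delta^2+2M_1(1+\|u\|)\delta^2.$$

Convexity of $\|\cdot\|^2$ gives (3.1).

**Step 5.** *Algorithm 1.1 stops.*

By Step 1 and Lemma 2.2, $\{d_n\}$ is bounded in $E$. By reflexivity, a subsequence converges weakly in $E$. Its limit is $0$, because $d_n\to0$ in $H$. Mazur's theorem shows that $0$ lies in the $\|\cdot\|_E$-closed convex hull of $\{d_n\}$. So (1.4) holds for some $n$, and (b) is proved.

**Step 6.** *Assertion* (c) *holds.*

The map $W=(T+J)/2$ is nonexpansive. Since $T$ and $J$ have a common fixed point, $\operatorname{Fix}(W)=\Omega$. Let $y_1=x_1$ and $y_{n+1}=(I-\lambda_n\mu F)Wy_n$. By Lemma 2.3, $y_n\to x^*$. By (3.1), the numbers $s_n=\|x_n-y_n\|$ satisfy

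$$s_{n+1}\le(1-\lambda_n\tau)s_n+M\delta_n(1+\|y_n\|+s_n).$$

Lemma 2.4 gives $s_n\to0$. ∎

**Remark 3.1** The algorithms do not use the constant $M$. Part (a) needs no qualification. The role of (R) is to supply a test that tells the method when an approximation of $Ju$ is good enough.

We turn to necessity. The next lemma extracts a geometric configuration from the failure of (R). The index $\sigma$ runs over $\{+,-\}$.

**Lemma 3.1** *Suppose that $C$ has more than one point and* (R) *fails. After interchanging $C_1$ and $C_2$ if necessary, there exist*

- *distinct points $c_\infty^+,c_\infty^-\in C$;*
- *points $c_n^\sigma\in C_1$ with $\|c_n^\sigma-c_\infty^\sigma\|\le4^{-n}$ for $n\ge1$;*
- *a constant $N\ge0$ and a lower semicontinuous convex function $g:C_2\to[0,\infty)$ with $g(c_\infty^\pm)=0$,*

*with the following property. Suppose that*

$$y=\sum_\sigma\sum_{1\le n\le\infty}\theta_n^\sigma c_n^\sigma+tv, \tag{3.3}$$

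*where $v\in C_1$ and the weights $\theta_n^\sigma,t\ge0$ have sum $1$. If $y\in C_2$, then*

$$\nu:=\sum_\sigma\sum_{n<\infty}\theta_n^\sigma\le g(y)+Nt(1+\|v\|^2). \tag{3.4}$$

*Proof* **Case 1: $E$ is not linear.** If $C_1\subset-E$ and $C_2\subset E$, then the convex cone $E$ is contained in $-E$ and is therefore linear. Interchanging the sets replaces $E$ by $-E$, so we may assume that there is $d\in C_1\setminus(-E)$.

No point $y=sd+(1-s)v'$ with $0<s\le1$ and $v'\in C_1$ belongs to $C_2$. Otherwise $sd=y-(1-s)v'$ would lie in $C_2-C_1$.

Take any distinct $c_\infty^\pm\in C$, and put $c_n^\sigma=(1-s_n)c_\infty^\sigma+s_nd$ with $s_n\in(0,1)$ sufficiently small. A point (3.3) with $\nu>0$ has the excluded form, with $s=\sum_\sigma\sum_{n<\infty}\theta_n^\sigma s_n$. Hence (3.4) holds with $g=0$ and $N=0$.

**Case 2: $E$ is linear, but $(E,|\cdot|)$ is not reflexive.** By the Eberlein–Šmulian theorem, $U$ is not weakly sequentially compact in $E$. The same is then true of one of the sets $C_i\cap B$, say $C_1\cap B$. This set is weakly sequentially compact in $H$. So it contains a sequence $a_n$ that converges weakly in $H$ to some $a\in C_1$, but does not converge weakly to $a$ in $E$.

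After passing to a subsequence, there is $\Lambda\in E^*$ with
$$\inf_n\Lambda(a_n-a)>0.$$
By Mazur's theorem in $H$, we may replace the $a_n$ by convex combinations and assume that $\|a_n-a\|\to0$.

We can arrange that $a\in C$. Since $-a\in E$, write $-a=s(y_1-y_2)$ with $s>0$ and $y_i\in C_i$. Then

$$\frac{a+sy_1}{1+s}=\frac{s}{1+s}\,y_2\in C.$$

Apply the map $x\mapsto(x+sy_1)/(1+s)$ to $a$ and to every $a_n$. The new points lie in $C_1$, and both the norm convergence and the positivity of the infimum are preserved.

Choose distinct $b^\pm\in C$ and put
$$c_n^\sigma=\frac{a_n+b^\sigma}2,\qquad c_\infty^\sigma=\frac{a+b^\sigma}2.$$
Add to $\Lambda$ a continuous linear functional on $H$ so that $\Lambda$ becomes constant on the segment $\Sigma=[c_\infty^-,c_\infty^+]$. This changes $\Lambda(a_n-a)$ by a quantity tending to zero. After passing to a subsequence and rescaling $\Lambda$, we therefore have

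$$\|c_n^\sigma-c_\infty^\sigma\|\le4^{-n},\qquad\Lambda(c_n^\sigma-c_\infty^\sigma)\ge1\qquad(n<\infty).$$

For $y\in C_2$ define $g(y)=\|\Lambda\|_{E^*}\min_{x\in\Sigma}|y-x|$. This function is finite and convex. It is lower semicontinuous in $H$ because the sets $\Sigma+sU$, $s\ge0$, are closed in $H$.

By (2.2), the series in (3.3) converges in $E$. Since $\Lambda$ is constant on $\Sigma$,

$$g(y)\ge\Lambda(y-c_\infty^+)\ge\nu-t\|\Lambda\|_{E^*}\,|v-c_\infty^+|.$$

Another application of (2.2) gives (3.4) for a suitable $N$. ∎

**Theorem 3.2** *Suppose that $C$ has more than one point and* (R) *fails. For every splitting method there are lower semicontinuous convex functions $f_i:C_i\to\mathbb R$, $i=1,2$, bounded below, with the following properties.*

(a) *The sum $f_1+f_2$ attains its minimum on $C$, and there is no Fenchel duality gap.*

(b) *For $\Theta(x,y)=f_1(y)-f_1(x)$ and $h(x,y)=f_2(y)-f_2(x)$, the outputs do not converge weakly to a point of $EP(\Theta,h)$. For a randomized method, such convergence does not hold almost surely.*

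These bifunctions satisfy (A1), (A2) and both (A3) and (A3′). The set $EP(\Theta,h)$ is the set of minimizers of $f_1+f_2$.

*Proof* Take the configuration of Lemma 3.1 and put $f_2=g$. We choose $f_1$ from a family $\{f_\omega\}$ indexed by the Cantor space $\mathcal K=\{+,-\}^{\mathbb N}$.

**Step 1.** *Construction of $f_\omega$.*

Let $k_n$ be the number of sign changes in $\omega_1,\dots,\omega_n$. Define

$$a_n^\sigma(\omega)=-2^{-n-2}-\begin{cases}2^{-k_n-2},&\sigma=\omega_n,\\2^{-k_n-3},&\sigma\ne\omega_n.\end{cases} \tag{3.5}$$

For fixed $\sigma$, the quantity after the brace is nonincreasing in $n$. Let $a_\infty^\sigma=\lim_na_n^\sigma$. Then:

- (P1) $-3/8\le a_n^\sigma\le0$, and for finite $n$ this number depends only on $\omega_1,\dots,\omega_n$;
- (P2) $a_n^\sigma-a_m^\sigma\ge2^{-m-3}$ whenever $m<n\le\infty$;
- (P3) if $\omega_n=\sigma$ for all large $n$, then $a_\infty^\sigma<a_\infty^{-\sigma}$.

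For $y\in C_1$ put

$$f_\omega(y)=\inf\Big\{\sum_\sigma\sum_{n\le\infty}\theta_n^\sigma a_n^\sigma+(N+1)\,t\,(1+\|v\|^2)\Big\}, \tag{3.6}$$

where the infimum is over all representations (3.3) of $y$. Extend $f_\omega$ and $g$ by $+\infty$ outside $C_1$ and $C_2$, respectively. The function $f_\omega$ is finite on $C_1$ and at least $-3/8$. It is convex: two representations can be mixed, and by convexity of $\|\cdot\|^2$ the resulting cost is at most the mixture of their costs.

We check that $f_\omega$ is lower semicontinuous and that the infimum is attained. Let $y_j\to y$ have representations whose costs converge to a finite number $\beta$. Regard the weights $\theta$ as measures on the compact space $\{+,-\}\times(\mathbb N\cup\{\infty\})$. Both $c_n^\sigma$ and $a_n^\sigma$ are continuous functions on this space. Along a subsequence, the measures converge weak* and $t_j\to t$.

The numbers $t_j\|v_j\|^2$ are bounded. If $t=0$, it follows that $t_jv_j\to0$. If $t>0$, then (3.3) shows that $v_j$ converges in norm. In both cases we obtain a representation of $y$ with cost at most $\beta$. This proves both claims.

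**Step 2.** *The function $f_\omega+g$ has a minimizer. If $\omega$ is eventually equal to $\sigma$, its only minimizer is $c_\infty^\sigma$.*

Take an optimal representation of $y\in C$. By (3.4) and (P1),

$$f_\omega(y)+g(y)\ge\theta_\infty^+a_\infty^++\theta_\infty^-a_\infty^-+\tfrac58\nu+t\ge\min\{a_\infty^+,a_\infty^-\}+\tfrac58\nu+t.$$

On the other hand, $(f_\omega+g)(c_\infty^\pm)\le a_\infty^\pm$. So the minimum equals $\min\{a_\infty^+,a_\infty^-\}$ and is attained. At every minimizer $\nu=t=0$. In the situation of (P3), we must also have $\theta_\infty^\sigma=1$.

**Step 3.** *There is no duality gap, and each resolvent value is a locally constant function of $\omega$.*

By (3.6), the conjugate of $f_\omega$ is

$$f_\omega^*(q)=\max\Big\{\sup_{v\in C_1}\big[\langle q,v\rangle-(N+1)(1+\|v\|^2)\big],\ \sup_{\sigma,\,n\le\infty}\big[\langle q,c_n^\sigma\rangle-a_n^\sigma\big]\Big\}.$$

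It is finite, hence continuous, on $H$. Fenchel's duality theorem, applied to $f_\omega^*$ and $g^*(-\,\cdot)$, shows that there is no duality gap.

If $\|q\|\le2^{m-4}$ and $m<n\le\infty$, then (P2) gives

$$\langle q,c_n^\sigma-c_m^\sigma\rangle\le2\cdot4^{-m}\,2^{m-4}=2^{-m-3}\le a_n^\sigma-a_m^\sigma.$$

So the terms with $n>m$ can be omitted from $f_\omega^*(q)$. Thus the restriction of $f_\omega^*$ to $2^{m-4}B$ depends only on $\omega_1,\dots,\omega_m$.

Fix $u$, $r$ and $\omega$. The value $z$ of the resolvent associated with $f_\omega$ is characterized by
$$z\in\partial f_\omega^*(q),\qquad q=(u-z)/r.$$
Choose $m$ with $\|q\|<2^{m-4}$. If $\omega'$ agrees with $\omega$ in its first $m$ entries, then $f_{\omega'}^*=f_\omega^*$ near $q$. Hence $z\in\partial f_{\omega'}^*(q)$, and the resolvent has the same value for $\omega'$.

**Step 4.** *The method fails for some $\omega$.*

Fix the seed, if there is one. The resolvents associated with $g$ do not depend on $\omega$. By Step 3 and induction over the queries, each output $x_n(\omega)$ is locally constant in $\omega$.

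Choose a continuous affine function with values $\pm1$ at $c_\infty^\pm$, and let $\chi$ be its truncation to $[-1,1]$. Then $\chi$ is weakly continuous. By dominated convergence,

$$\varphi_n(\omega)=\mathbb E\,\chi(x_n(\omega))$$

is continuous on $\mathcal K$.

Suppose that for every $\omega$ the outputs almost surely converge weakly to a minimizer. Then $\varphi_n$ converges pointwise to a function $\varphi$. By Step 2, $\varphi=1$ at all sequences that are eventually $+$, and $\varphi=-1$ at all sequences that are eventually $-$. Both sets are dense in $\mathcal K$, so $\varphi$ is nowhere continuous.

This contradicts Baire's theorem that a pointwise limit of continuous real functions on a nonempty compact metric space has a point of continuity. ∎

Combining the two theorems gives the criterion.

**Theorem 3.3** *If $C_1\cap C_2$ has more than one point, the following are equivalent.*

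(a) *Condition* (R) *holds.*

(b) *For all $F,T$ as in Problem 1.1, some deterministic splitting method converges strongly to the solution of that problem for every admissible pair with $\Omega\neq\emptyset$.*

(c) *Some splitting method, possibly randomized, almost surely converges weakly to a point of $EP(\Theta,h)$ for every admissible pair with $EP(\Theta,h)\neq\emptyset$.*

*Proof* Theorem 3.1 gives (a)⇒(b). Taking $F=T=I$ gives (b)⇒(c). Theorem 3.2 gives (c)⇒(a). ∎

## 4 Applications

Call $(C_1,C_2)$ *splittable* if statement (c) of Theorem 3.3 holds.

**Corollary 4.1**

(a) *Suppose that $\dim H<\infty$ and $C$ has more than one point. Then $(C_1,C_2)$ is splittable if and only if the relative interiors of $C_1$ and $C_2$ meet.*

(b) *Every pair of closed linear subspaces is splittable, whether or not their sum is closed.*

(c) *Let $V\ne\{0\}$ be a Banach space continuously embedded in $H$ whose closed unit ball $K$ is closed in $H$. Then $(K,K)$ is splittable if and only if $V$ is reflexive.*

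*Proof* In (a), condition (R) says that $0\in\operatorname{ri}(C_1-C_2)=\operatorname{ri}C_1-\operatorname{ri}C_2$. In (b), $E$ is a quotient of the Hilbert space $C_1\times C_2$, so Theorem 3.1 applies. In (c), $E=V$, and Lemma 2.2 identifies its norm up to equivalence. ∎

In $L^2(0,1)$, the unit balls of $L^p$ for $2<p<\infty$ and of $W^{1,p}$ for $1<p<\infty$ are therefore splittable. None of them satisfies the qualification condition of [6]. The unit balls of $L^\infty$ and $BV$ in $L^2(0,1)$, and the unit ball of $\ell^1$ in $\ell^2$, are not splittable.

**Example 4.1** Condition (R) does not provide multipliers in $H$. Let $C_1=C_2$ be the unit ball of $H^1(0,1)$ in $H=L^2(0,1)$, and put

$$\Theta(x,y)=y(0)-x(0),\qquad h(x,y)=x(0)-y(0)+\|y\|^2-\|x\|^2.$$

Point evaluation is $L^2$-continuous on this ball, so both bifunctions are admissible. Also $EP(\Theta,h)=\{0\}$. An element $q\in A_\Theta0$ would satisfy $y(0)=\langle q,y\rangle$ for all $y\in H^1(0,1)$, which is impossible. Every zero of $A_\Theta+A_h$ lies in $EP(\Theta,h)$, so this sum has no zero. Theorem 3.1 nevertheless applies.

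We next remove the joint resolvent from the multi-step scheme of [1]. Let $C_1=C_2=C$. Let $S,T,S_1,\dots,S_m$ be nonexpansive self-mappings of $C$, and let $f:C\to H$ be a $\rho$-contraction with $0\le\rho<1$. Take $F:C\to H$, $\mu$ and $\tau$ as in Lemma 2.3, and let $0<\gamma\le\tau$. For parameters $\lambda_n,\alpha_n,\beta_{n,i}\in(0,1)$ and $x_1\in C$, the scheme is

$$\begin{cases}y_{n,0}=u_n,\qquad y_{n,i}=\beta_{n,i}S_iu_n+(1-\beta_{n,i})y_{n,i-1}\quad(1\le i\le m),\\[2pt]x_{n+1}=P_C\big[\lambda_n\gamma(\alpha_nf(x_n)+(1-\alpha_n)Sx_n)+(I-\lambda_n\mu F)Ty_{n,m}\big].\end{cases} \tag{4.1}$$

The choice $u_n=Jx_n$ is [1, Algorithm 1.1] with $r_n=1$.

**Theorem 4.1** *Let $\Theta,h$ be admissible on $C$ and assume* (R). *Suppose that $\liminf\alpha_n>0$ and $\sum\lambda_n=\infty$, and let $\delta_n\in(0,1]$ satisfy $\delta_n/\lambda_n\to0$. If* (4.1) *converges strongly with $u_n=Jx_n$, then it converges strongly to the same point with $u_n=\mathcal R(x_n,\delta_n)$.*

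*Proof* The point $\mathcal R(x_n,\delta_n)$ lies in $C$, and the map $u_n\mapsto y_{n,m}$ is nonexpansive. Let $s_n$ be the distance between the two sequences. The exact sequence is bounded, so (3.1) and Lemma 2.3 give

$$\begin{aligned}s_{n+1}&\le\lambda_n\gamma\big(1-\alpha_n(1-\rho)\big)s_n+(1-\lambda_n\tau)s_n+M'\delta_n(1+s_n)\\&\le\big(1-\lambda_n\alpha_n\gamma(1-\rho)\big)s_n+M'\delta_n(1+s_n)\end{aligned}$$

for a constant $M'$. Apply Lemma 2.4. ∎

Definition 1.2 does not allow a method to evaluate the bifunctions. Our last result shows that, for the usual box constraint in $L^2$, such evaluations do not remove the obstruction.

**Theorem 4.2** *Let $H=L^2(0,1)$ and $C_1=C_2=C=\{x:0\le x\le1\text{ a.e.}\}$. Allow a deterministic splitting method also to query $\Theta(x,y)$ and $h(x,y)$ at arbitrary $x,y\in C$. Then there is still an admissible pair with $EP(\Theta,h)\ne\emptyset$ for which its outputs do not converge weakly to a solution.*

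*Proof* Choose disjoint intervals $\Delta_0,\Delta_1,\dots\subset(0,1)$, with $\Delta_k$ of length $16^{-k-1}$. Let $\pi_k(x)$ be the mean of $x$ over $\Delta_k$. Using the numbers (3.5), define on $C$

$$\ell=\sum_{k\ge1}2^{-k}\pi_k,\qquad\gamma_k=\tfrac12+a_k^+\pi_0+a_k^-(1-\pi_0)\quad(1\le k\le\infty).$$

Then $1/8\le\gamma_k\le1/2$ and $\gamma_k\uparrow\gamma_\infty$. For an infinite set $Z\subset\mathbb N=\{1,2,\dots\}$ with infinite complement, put

$$f_1=\ell+\max\Big\{\tfrac1{16},\ \sup_{k\in\mathbb N\setminus Z}\pi_k,\ \sup_{k\in Z}(\pi_k-1+\gamma_k)\Big\},$$

$$f_2=-\ell+\max\Big\{\tfrac1{16},\ \sup_{k\in Z}(1-\pi_k)\Big\}.$$

These functions are bounded, convex and lower semicontinuous on $C$. Define $\Theta,h$ from them as in Theorem 3.2. We may let the method query $f_1$ and $f_2$ themselves, since this only gives it more information.

**Step 1.** *The minimizers.*

We have $f_1+f_2\ge\gamma_k$ for every $k\in Z$, so $f_1+f_2\ge\gamma_\infty$. Equality holds whenever $x=15/16$ on $\Delta_k$ for $k\in Z$ and $x=0$ on $\Delta_k$ for $k\in\mathbb N\setminus Z$. This leaves $\pi_0(x)$ free, so minimizers exist. By (P3), all minimizers have $\pi_0=1$ if $\omega$ is eventually $+$, and $\pi_0=0$ if $\omega$ is eventually $-$.

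**Step 2.** *A resolvent query $(u,r)$ has an answer determined by $Z\cap[1,m]$ and $\omega_1,\dots,\omega_m$, where $m$ depends only on $(u,r)$.*

Let $f_1^{(m)}$ be obtained by omitting the terms $k>m$ from the suprema, leaving $\ell$ unchanged. Let $z$ be its resolvent value and put $q=(u-z)/r$. Then $\|q\|\le(1+\|u\|)/r$.

For $k>m$, apply the subgradient inequality to the point obtained from $z$ by setting it equal to $0$ on $\Delta_k$. Since $z^2\le z$, this gives

$$2^{-k}\pi_k(z)\le\int_{\Delta_k}qz\le\|q\|\big(16^{-k-1}\pi_k(z)\big)^{1/2}.$$

Hence $\pi_k(z)\le4^{-k}\|q\|^2$. If $m$ is large in terms of $(u,r)$, this is at most $1/16$ for all $k>m$, and then $f_1(z)=f_1^{(m)}(z)$. As $f_1\ge f_1^{(m)}$, the point $z$ is also the resolvent value for $f_1$.

For $f_2$, set $z$ equal to $1$ on $\Delta_k$ and apply the same argument to $1-\pi_k(z)$.

**Step 3.** *Value queries.*

Call $Z$ *typical for* $x\in C$ if

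$$\sup_{k\in\mathbb N\setminus Z}\pi_k(x)\ge\limsup_k\pi_k(x),\qquad\sup_{k\in Z}(1-\pi_k(x))\ge\limsup_k(1-\pi_k(x)).$$

For fixed $x$, a set $Z$ chosen by fair coin tossing is almost surely typical.

For typical $Z$, each of these two suprema either is attained or equals the corresponding upper limit. Also, $\pi_k(x)-1+\gamma_k(x)\le\limsup_j\pi_j(x)$ for all $k$ beyond an index depending only on $x$. Those terms do not affect $f_1(x)$. There are two consequences.

- As $\omega$ and the typical set $Z$ vary, $f_1(x)$ and $f_2(x)$ take only countably many values.
- For a fixed typical $Z$, these values depend on only finitely many entries of $\omega$.

**Step 4.** *Choice of $Z$ and conclusion.*

Steps 2 and 3 assign a countable set of possible answers to each query. Along all histories made of such answers, the method asks only countably many different queries. Fix an infinite set $Z$, with infinite complement, that is typical for every point occurring in these value queries.

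By induction, for every $\omega$ the run on the instance $(Z,\omega)$ follows one of these histories, and each output $x_n(\omega)$ is locally constant in $\omega$. If the method succeeded for every $\omega$, the continuous functions $\omega\mapsto\pi_0(x_n(\omega))$ would converge pointwise. By Step 1, their limit would equal $1$ on one dense set and $0$ on another. Baire's theorem excludes this. ∎

## 5 Concluding remarks

For two closed convex sets with more than one common point, we determined when a single resolvent splitting method can solve every solvable equilibrium problem with admissible bifunctions on them. The answer is the Attouch–Brezis condition with closedness replaced by reflexivity in the natural norm. When it holds, one can obtain strong convergence to the solution of Problem 1.1, and for equal domains the joint resolvent in the scheme of [1] with $r_n=1$ can be replaced by separate resolvents. When it fails, no choice of parameters, averaging, memory or randomization guarantees even weak convergence for all pairs.

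Algorithm 1.1 requires the norm of $E$, and we give no bound on its number of resolvent evaluations. For methods that may also evaluate the bifunctions, Theorem 4.2 treats one important set. We have not characterized all the sets on which such methods succeed.

## References

1. Latif, A, Ceng, LC, Ansari, QH: Multi-step hybrid viscosity method for systems of variational inequalities defined over sets of solutions of an equilibrium problem and fixed point problems. Fixed Point Theory Appl. **2012**, 186 (2012)
2. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123-145 (1994)
3. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117-136 (2005)
4. Marino, G, Muglia, L, Yao, Y: Viscosity methods for common solutions of equilibrium and variational inequality problems via multi-step iterative algorithms and common fixed points. Nonlinear Anal. **75**, 1787-1798 (2012)
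5. Moudafi, A: On the convergence of splitting proximal methods for equilibrium problems in Hilbert spaces. J. Math. Anal. Appl. **359**, 508-513 (2009)
6. Briceño-Arias, LM: A Douglas-Rachford splitting method for solving equilibrium problems. Nonlinear Anal. **75**, 6053-6059 (2012). arXiv:1110.1670
7. Lions, PL, Mercier, B: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964-979 (1979)
8. Svaiter, BF: On weak convergence of the Douglas-Rachford method. SIAM J. Control Optim. **49**, 280-287 (2011)
9. Attouch, H, Brezis, H: Duality for the sum of convex functions in general Banach spaces. In: Aspects of Mathematics and Its Applications, pp. 125-133. North-Holland, Amsterdam (1986)
10. Combettes, PL: Iterative construction of the resolvent of a sum of maximal monotone operators. J. Convex Anal. **16**, 727-748 (2009)
11. Ryu, EK, Liu, Y, Yin, W: Douglas-Rachford splitting and ADMM for pathological convex optimization. Comput. Optim. Appl. **74**, 747-778 (2019)
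12. Brezis, H, Crandall, MG, Pazy, A: Perturbations of nonlinear maximal monotone sets in Banach space. Commun. Pure Appl. Math. **23**, 123-144 (1970)
13. Attouch, H, Baillon, JB, Théra, M: Variational sum of monotone operators. J. Convex Anal. **1**, 1-29 (1994)
14. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473-504. Elsevier, Amsterdam (2001)
15. Xu, HK, Kim, TH: Convergence of hybrid steepest-descent methods for variational inequalities. J. Optim. Theory Appl. **119**, 185-201 (2003)
16. Ben-Artzi, J, Colbrook, MJ, Hansen, AC, Nevanlinna, O, Seidel, M: Computing spectra: on the solvability complexity index hierarchy and towers of algorithms. arXiv:1508.03280
17. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
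18. Fan, K: A minimax inequality and applications. In: Inequalities III, pp. 103-113. Academic Press, New York (1972)
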